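# Embed and Double: Discrete Sampling that Preserves Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing reduces sampling from a graphical model to combinatorial search, but it erases the graph: even for a chain, the queries have linear treewidth. We show that this loss can be avoided. Our algorithm, called TWINS, takes a model on $n$ variables with a tree decomposition of width $\tau$ and builds, in polynomial time, one MAP query of treewidth $O(\tau+\log(n/\epsilon))$. Any optimal solution contains a sample within total variation distance $\epsilon$ of the target, and the optimal value estimates the log-partition function. The query uses at most $n^\eta$ copies of each factor, for any fixed $\eta>0$. In contrast, every accurate projection chosen independently of the model needs treewidth $\Omega(\sqrt n)$. As an application, we prove an analogue of Stockmeyer's theorem for LOGCFL: every #SAC¹ function can be approximated to inverse polynomial relative error in non-uniform SAC¹. The best previous bound was AC¹, and SAC¹ is optimal.

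## 1 Introduction

Approximate counting and sampling reduce to search [1–3], and this fact underlies a family of inference methods that use combinatorial solvers in place of Markov chains. The PAWS algorithm of Ermon, Gomes, Sabharwal and Selman [4] brought this approach to weighted sampling. It embeds a graphical model in a larger space, cuts that space down with random parity constraints, and asks a solver for the surviving states.

The appeal of such a method is that solvers exploit structure. The reduction, however, destroys the most basic structure a graphical model has. Random parity constraints raise the treewidth to $\Omega(n)$, whether the model is a chain or a grid. Shorter constraints [5, 6] help in practice, but we prove in Section 4.1 that no model-independent hash family can keep the treewidth below $\Omega(\sqrt n)$. Does sampling reduce to search on instances *as structured as the input*? The reduction must run in polynomial time, since with time $2^\tau$ it could solve the problem itself.

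The question has a counterpart in complexity theory. Search at logarithmic treewidth corresponds to the class LOGCFL, or SAC¹. The isolation lemma has long been available for this class [7, 8], but to our knowledge Stockmeyer's theorem has not. The closest result is due to Cheng, Huang and Wu [9], who approximate #SAC¹ functions in the presumably larger class AC¹.

We answer both questions with one construction, TWINS (TreeWidth-preserving INference by Search). It starts from the Gumbel-max identity [10, 11], which turns a sum into a noisy maximum. The difficulty lies in nesting this identity, because noise from an inner maximum biases the outer one. Hazan, Maji and Jaakkola [12] suppress the noise by averaging many replicas of each subtree. The number of replicas per level grows with the required accuracy, and these numbers multiply, so even logarithmic depth leads to quasi-polynomial size.

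We use only *two* replicas per level, at every accuracy. Each has half the log-weight, and the solver chooses which of $N$ perturbations each one receives. The enclosing maximum then implicitly sums over all $N^2$ choices. This averages the noise away at a cost of $2\log N$ variables. The estimator hidden in that sum is the fractional-moment estimator used in max-stable sketches [13], and the resulting recursion resembles divide-and-conquer sequential Monte Carlo [14]. Our contribution is to carry out the whole recursion inside one small optimization problem.

The results are theoretical. TWINS does not improve the worst-case running time of the junction tree algorithm. It shows that any time and space bound for search in terms of treewidth also holds for approximate inference, up to a constant factor and a logarithmic term in the width.

## 2 Setup and Problem Definition

A model on $x\in\{0,1\}^n$, $n\ge2$, is given by non-negative factors $\psi_\alpha$ and defines

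$$p(x)=\frac{w(x)}{Z},\qquad w(x)=\prod_\alpha\psi_\alpha(x_\alpha),\qquad Z=\sum_x w(x)>0 .$$

Each $\ln\psi_\alpha$ takes values in $\mathbb Q\cup\{-\infty\}$ and may be specified, for example, by a table or a clause. A **MAP query** asks for a maximizer of the log-weight of a model. Ties may be broken arbitrarily. We write $\log$ for the binary logarithm and $d_{TV}$ for total variation distance.

A **tree decomposition** is a rooted tree whose nodes $t$ carry sets of variables called bags. Every factor's scope lies in some bag, and the bags containing any one variable form a non-empty connected subtree. The width is the largest bag size minus one. The treewidth of a model is the least width of a decomposition. We assume that a decomposition of width $\tau$ is part of the input.

The *separator* of $t$ is the intersection of its bag with its parent's bag, and is empty at the root $r$. The other variables of the bag are *owned* by $t$, so each variable has exactly one owner. We write $\beta$ for an assignment to the separator and $z$ for an assignment to the owned variables. For a child $c\in\mathrm{ch}(t)$, $\beta_c$ is the restriction of $(\beta,z)$ to the separator of $c$.

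Assign each factor to one bag containing its scope, and let $\psi_t(\beta,z)$ be the product of the factors assigned to $t$. Then $Z=Z_r$, where

$$Z_t(\beta)=\sum_z\psi_t(\beta,z)\prod_{c\in \mathrm{ch}(t)}Z_c(\beta_c). \tag{1}$$

When $Z_t(\beta)>0$, define a law $p_t(\cdot\mid\beta)$ on the variables owned in the subtree of $t$ as follows. Draw $z$ in proportion to its term in (1), and then draw independently from each $p_c(\cdot\mid\beta_c)$. At the root this law is $p$.

Our goal is to sample from $p$ and estimate $Z$ using MAP queries of treewidth comparable to $\tau$, built in time polynomial in the input size.

## 3 Sampling by Embed, Perturb, and Search

The construction has three steps. (1) We **balance** the decomposition so that its depth is logarithmic. (2) We **embed** the model in a larger one, in which every subtree is recursively replaced by a pair of twins. (3) We **perturb** each bag with hashed Gumbel noise and search for the optimum. Only the third step introduces error.

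### 3.1 Balancing the Decomposition

**Lemma 1.** *Fix $\eta>0$. In polynomial time, a decomposition of width $\tau$ can be turned into one with $O(n\log n)$ nodes, depth at most $\eta\log n$, $O_\eta(1)$ children per node, and width $O_\eta(\tau+1)$.*

*Proof.* Bodlaender and Hagerup [15] construct a binary decomposition of width at most $3\tau+2$ and depth at most $C\log n$, for an absolute constant $C$. Delete every subtree that owns no variable. Its bags are contained in the bag above it, so the result is still a decomposition. Each remaining node lies on a path from the root to an owner, so there are $O(n\log n)$ nodes.

Now cut the tree every $\ell=\lceil C/\eta\rceil$ levels and merge the bags of each piece. The depth becomes at most $\eta\log n$. Each node has at most $2^\ell$ children and at most $2^\ell(3\tau+3)$ variables. $\square$

In Sections 3.2 and 3.3 we work with an arbitrary decomposition that has $L$ nodes, depth $D$, width $\tau'$, and at most $\Delta\ge1$ children per node. For $\epsilon\in(0,1)$, let $N$ be the least power of two with $N\ge(150L^2/\epsilon)^4$, and set

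$$b=\tau'+1+2\Delta\log N,\qquad m=3b,\qquad k=60b,\qquad \delta=30N^{-1/4}\le\frac{\epsilon}{5L^2}. \tag{2}$$

### 3.2 Embed: From One Model to a Tree of Twins

**Definition 1.** A *local choice* at $t$ is a tuple

$$y=\big(z,\ (i_{c,\sigma})_{c\in\mathrm{ch}(t),\,\sigma\in\{0,1\}}\big),$$

where $z$ assigns the variables owned by $t$ and each *index* $i_{c,\sigma}$ lies in $[N]$. It is encoded in at most $b$ bits.

The *doubled tree* has one copy of the root, of type 0. Every copy of a node $t$ has, for each $c\in\mathrm{ch}(t)$, two children that are copies of $c$, one of each type $\sigma\in\{0,1\}$.

Each copy $v$ has fresh variables encoding a local choice $y^v$. It inherits from its parent copy a separator assignment $\beta^v$ and an index $i^v$. For the copy of $c$ of type $\sigma$, these are the parent's $\beta_c$ and $i_{c,\sigma}$. The root has index 1. A copy is *primary* if it and all its ancestors have type 0.

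Twins therefore share their separator variables. A node at depth $d$ has $2^d$ copies, exactly one of which is primary. The $z$-parts of the primary copies form an assignment $x\in\{0,1\}^n$, which will be our sample.

### 3.3 Perturb and Search: Sums from Maxima with Hash Functions

**Definition 2.** Let $\mathcal H$ be the family of polynomials of degree less than $k$ over $\mathrm{GF}(2^m)$. A random member has uniform, $k$-wise independent values [16], which we read as integers in $[0,2^m)$. Let $G(s)=-\ln(-\ln s)$. Let $\gamma(u)$ be a multiple of $2^{-m}$ within $2^{-m}$ of $G((u+\frac12)2^{-m})$, computed as in the proof of Lemma 2.

Draw independent $h_{t,\sigma}\in\mathcal H$ for every node $t$ and type $\sigma$. All copies of $t$ of type $\sigma$ use the same hash function. If $v$ is a copy of $t(v)$ with type $\sigma(v)$ and depth $d(v)$, the objective of the query is

$$\Phi=\sum_v 2^{-d(v)}\Big[\ln\psi_{t(v)}(\beta^v,z^v)+\gamma\big(h_{t(v),\sigma(v)}(i^v,y^v)\big)\Big]. \tag{3}$$

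The pair $(i^v,y^v)$ is padded to $m$ bits.

---

**Algorithm 1** TWINS

1. Balance the decomposition (Lemma 1) and set the parameters (2).
2. Build the doubled tree (Definition 1).
3. Draw $h_{t,\sigma}\in\mathcal H$ independently for all $t,\sigma$.
4. Maximize $\Phi$ with one MAP query.
5. **Return** the assignment $x$ on the primary copies, and $M=\max\Phi-(L-1)\ln(\pi N^2)$.

---

The first property we need is that the query is small and narrow. The proof is in the Appendix.

**Lemma 2.** *Maximizing $\Phi$ is a MAP query with at most $2^D$ copies of each input factor, each with its logarithm rescaled, and $2^DL\cdot\mathrm{poly}(b)$ further factors of arity at most three. The query, together with a decomposition of width $O(b)$, can be written down in time polynomial in its size.*

For the analysis, define the following quantities from the leaves upward:

$$a_t(\beta,y)=\psi_t(\beta,z)\prod_{c\in\mathrm{ch}(t)}\frac{\sqrt{X_{c,0}(\beta_c,i_{c,0})\,X_{c,1}(\beta_c,i_{c,1})}}{\pi N^2},$$

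$$X_{t,\sigma}(\beta,i)=\max_y\ a_t(\beta,y)\,e^{\gamma(h_{t,\sigma}(i,y))}. \tag{4}$$

This is dynamic programming for (3). To see this, subtract $|\mathrm{ch}(t(v))|\ln(\pi N^2)$ inside each bracket of (3). The weights $2^{-d(v)}$ of the copies of any node sum to one, so $\Phi$ decreases by $(L-1)\ln(\pi N^2)$. By induction, the best contribution of the subtree of a copy $v$, given what $v$ inherits, is then $2^{-d(v)}\ln X_{t(v),\sigma(v)}(\beta^v,i^v)$. Hence $M=\ln X_{r,0}(\emptyset,1)$, and in every optimal solution each $y^v$ attains the maximum in (4).

Next define

$$R_{t,\sigma}(\beta)=\frac1{N\sqrt\pi}\sum_{i=1}^N\sqrt{X_{t,\sigma}(\beta,i)},\qquad A_t(\beta)=R_{t,0}(\beta)\,R_{t,1}(\beta).$$

Summing $a_t$ over the indices gives the central identity

$$S_t(\beta):=\sum_y a_t(\beta,y)=\sum_z\psi_t(\beta,z)\prod_{c\in\mathrm{ch}(t)}A_c(\beta_c). \tag{5}$$

If $A_t\approx S_t$, then (5) reproduces the sum-product recursion (1).

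The reason to expect this is as follows. With ideal Gumbel noise, each $X_{t,\sigma}(\beta,i)$ equals $S_t(\beta)$ divided by a standard exponential variable. It has infinite mean, but its square root has mean $\sqrt{\pi S_t(\beta)}$. So each twin estimates $\sqrt{S_t}$, and their product estimates $S_t$. The next lemma, proved in the Appendix, makes this precise for hashed noise.

**Lemma 3.** *Let $a\ge0$ be a fixed function on the local choices at a node, with sum $S>0$, and draw $h\in\mathcal H$. For $i\in[N]$ let $X_i=\max_y a(y)e^{\gamma(h(i,y))}$. Let $y_i$ be the maximizer if it is unique, and $\perp$ otherwise. Let $R=(N\sqrt\pi)^{-1}\sum_i\sqrt{X_i}$. Then:*

*(a) $\mathbb E\,|R/\sqrt S-1|\le\delta$.*

*(b) Let $I=1$, or let $I$ be drawn, given $h$, with probability proportional to $\sqrt{X_I}$. In either case, the law of $y_I$ over $h$ and $I$ is within total variation distance $\delta$ of $a/S$.*

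*(c) $|\mathbb P[X_1\le u]-e^{-S/u}|\le\delta$ for all $u>0$.*

The function $a_t$ depends only on the hash functions strictly below $t$, so Lemma 3 applies at $t$ after conditioning on them. Also, by induction, each of $X_{t,\sigma}(\beta,i)$, $A_t(\beta)$ and $S_t(\beta)$ is positive exactly when $Z_t(\beta)$ is.

Let $L_t$ be the number of nodes in the subtree of $t$, and let $\rho=(1+\delta)^2$. Since $2L\delta\le1$, we have $\kappa:=\rho^L-1\le4L\delta$.

**Lemma 4.** *For all $t$ and $\beta$,*

$$\mathbb E\sum_z\psi_t(\beta,z)\Big|\prod_cA_c(\beta_c)-\prod_cZ_c(\beta_c)\Big|\le(\rho^{L_t-1}-1)Z_t(\beta), \tag{6}$$

$$\mathbb E\,|A_t(\beta)-Z_t(\beta)|\le(\rho^{L_t}-1)Z_t(\beta). \tag{7}$$

*Proof.* We use induction from the leaves, together with the inequality

$$\Big|\prod_j u_j-1\Big|\le\prod_j(1+|u_j-1|)-1. \tag{8}$$

Fix $z$. If some $Z_c(\beta_c)$ is zero, both products in (6) vanish. Otherwise the ratios $A_c(\beta_c)/Z_c(\beta_c)$ are independent, since they use disjoint sets of hash functions. By (8) and by (7) for the children, their product differs from 1 by at most $\rho^{L_t-1}-1$ in expectation. Summing over $z$ gives (6).

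Inequality (7) is trivial if $Z_t(\beta)=0$. Otherwise write

$$\frac{A_t}{Z_t}=\frac{S_t}{Z_t}\cdot\frac{R_{t,0}}{\sqrt{S_t}}\cdot\frac{R_{t,1}}{\sqrt{S_t}}.$$

Given the hash functions below $t$, the last two factors are independent and satisfy Lemma 3(a). By (5) and (6), $\mathbb E|S_t/Z_t-1|\le\rho^{L_t-1}-1$. Applying (8) gives (7). $\square$

For $Z_t(\beta)>0$, define $\mathrm{Dec}_t(\beta,i)$ recursively. Take the maximizer $y$ in (4) for $X_{t,0}(\beta,i)$, and output its $z$-part together with $\mathrm{Dec}_c(\beta_c,i_{c,0})$ for all children $c$. If a tie occurs anywhere in this recursion, output $\perp$.

**Lemma 5.** *Suppose $Z_t(\beta)>0$. Let $I=1$, or let $I$ be drawn in proportion to $\sqrt{X_{t,0}(\beta,I)}$. Over the hash functions and $I$, the law of $\mathrm{Dec}_t(\beta,I)$ is within total variation distance $L_t(\delta+\kappa)$ of $p_t(\cdot\mid\beta)$.*

*Proof.* We use induction and modify the experiment in three steps.

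First condition on the hash functions strictly below $t$. The output is then a function of the maximizer at $t$. By Lemma 3(b), replacing that maximizer with a draw from $a_t(\beta,\cdot)/S_t(\beta)$ costs at most $\delta$. Under this law, $z$ is drawn in proportion to $\psi_t(\beta,z)\prod_cA_c(\beta_c)$. Given $z$, the indices $i_{c,0}$ are independent, with probabilities proportional to $\sqrt{X_{c,0}(\beta_c,\cdot)}$.

Second, draw $z$ instead in proportion to $\psi_t(\beta,z)\prod_cZ_c(\beta_c)$, keeping the conditional law of the indices. Non-zero, non-negative vectors $u,u'$ satisfy

$$d_{TV}\big(u/\|u\|_1,\ u'/\|u'\|_1\big)\le\|u-u'\|_1/\|u'\|_1 .$$

So by (6), this change costs at most $\kappa$ on average over the hash functions.

Now $z$ has its correct law and is independent of all hash functions. Given $z$, the outputs of the children are independent, and each is distributed as in the statement of the lemma for that child. Replacing them with draws from $p_c(\cdot\mid\beta_c)$ costs at most $\sum_cL_c(\delta+\kappa)$. The result has law $p_t(\cdot\mid\beta)$, and $1+\sum_cL_c=L_t$. $\square$

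### 3.4 Main Results: Sampling with Accuracy and Width Guarantees

**Theorem 1.** *Fix $\eta>0$. Given a model on $n$ variables, a decomposition of width $\tau$, and $\epsilon\in(0,1)$, TWINS runs in time polynomial in the input size and $\log(1/\epsilon)$ and makes one MAP query.*

1. *The query comes with a decomposition of width $O_\eta(\tau+\log(n/\epsilon))$.*
2. *It has at most $n^\eta$ copies of each input factor. It also has $n^{1+\eta}\,\mathrm{poly}(\tau+\log(n/\epsilon))$ further factors of arity at most three, which do not depend on the values of the input factors.*
3. *However ties are broken, the law of $x$ is within total variation distance $\epsilon$ of $p$.*
4. *For all real $s$, $\ \big|\mathbb P[M\le s]-\exp(-Ze^{-s})\big|\le\epsilon$.*

*Parts 3 and 4 hold for any decomposition, with or without balancing.*

*Proof.* After balancing, $2^D\le n^\eta$, $L=O(n\log n)$ and $b=O_\eta(\tau+\log(n/\epsilon))$. Lemma 2 gives the running time and parts 1 and 2.

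Whenever $\mathrm{Dec}_r(\emptyset,1)\ne\perp$, every optimal solution has $x=\mathrm{Dec}_r(\emptyset,1)$. So by Lemma 5, every $J\subseteq\{0,1\}^n$ satisfies

$$\mathbb P[x\in J]\ge p(J)-L(\delta+\kappa)\ge p(J)-5L^2\delta\ge p(J)-\epsilon .$$

This proves part 3.

By Lemma 3(c), $\mathbb P[M\le s]$ is within $\delta$ of $\mathbb E\exp(-S_re^{-s})$. For $u,\lambda\ge0$ we have $|e^{-\lambda u}-e^{-u}|\le|\lambda-1|$. This follows from convexity when $\lambda\le1$, and from $ue^{-u}\le1$ when $\lambda\ge1$. Take $\lambda=S_r/Z$ and $u=Ze^{-s}$. By (6), the total error is at most $\delta+\kappa\le\epsilon$, which proves part 4. $\square$

**Remark 1.** PAWS guarantees multiplicative accuracy outside a set of small probability. Part 3 gives a guarantee of the same form. Run TWINS with accuracy $\epsilon^2/2$, and let $q$ be its output law. Then $\|q-p\|_1\le\epsilon^2$, so the states with $|q(x)-p(x)|>\epsilon p(x)$ have total $p$-mass at most $\epsilon$.

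**Remark 2.** The number $N$ does not depend on $\tau$, because the analysis takes no union bound over separator assignments. If we skip the merging step of Lemma 1 and treat each noise term in (3) as one factor, the query has polynomially many factors and width $3\tau+O(\log(n/\epsilon))$.

**Corollary 2.** *(a) With probability $1-\zeta$, $\ln Z$ can be estimated to within $\epsilon$ using $O(\epsilon^{-2}\log(2/\zeta))$ non-adaptive queries of the kind in Theorem 1.*

*(b) For the uniform distribution on the solutions of a CNF formula, each MAP query can be replaced by $O(\tau+\log(n/\epsilon))$ calls to a SAT solver, on formulas of polynomial size and treewidth $O(\tau+\log(n/\epsilon))$.*

The proof is in the Appendix. For example, suppose that SAT with a given decomposition can be solved in time $2^{o(\tau)}\,\mathrm{poly}$, or in time $2^{O(\tau)}\,\mathrm{poly}$ and polynomial space. Then the same bound holds for randomized approximate counting and sampling, with overhead polynomial in $1/\epsilon$.

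## 4 Comparison and Application

We first compare TWINS with projection methods, and then apply it to arithmetic circuits.

### 4.1 Model-Independent Projections

A projection method intersects a set $\mathcal S\subseteq\{0,1\}^n$ with a random cell $H$, whose law depends only on $n$ and a guess of $|\mathcal S|$. For even $n$, call a random set $H$ **$K$-accurate** if both of the following hold:

- Every $\mathcal S$ with $|\mathcal S|\ge2^{n/2}$ meets $H$ with probability at least $2/3$.
- Every $\mathcal S$ with $|\mathcal S|\le2^{n/2}/K$ meets $H$ with probability at most $1/3$.

By the inequalities of Chebyshev and Markov, a cell of any pairwise independent hash function with $n/2-2$ output bits is 12-accurate. An *encoding* of $H$ is a system of constraints, on $x$ and any number of auxiliary binary variables, whose solutions project onto $H$.

**Theorem 3.** *Fix $K\ge1$, and let $n$ be even and sufficiently large. If $H$ is $K$-accurate, then with probability at least $1/4$ every encoding of $H$ has treewidth $\Omega_K(\sqrt n)$. If $H$ is defined by $n/2-2$ uniformly random parity constraints, then with probability $1-o(1)$ every encoding has treewidth $\Omega(n)$.*

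The proof is in the Appendix. On a chain, TWINS has query width $O(\log(n/\epsilon))$, while every accurate model-independent projection needs $\Omega(\sqrt n)$. On square Ising grids, the benchmark family of [4], TWINS has width $O(\sqrt n+\log(1/\epsilon))$, against $\Omega(n)$ for the parity cell above.

### 4.2 Approximate Counting in LOGCFL

A Boolean circuit is *semi-unbounded* if its OR gates have any fan-in, its AND gates have fan-in two, and negations occur only at the inputs. We write SAC¹ for the non-uniform class defined by such circuits of polynomial size and logarithmic depth. Its logspace-uniform version is LOGCFL [19]. Allowing AND gates of any fan-in gives AC¹.

Replacing OR by $+$ and AND by $\times$ gives the counting class #SAC¹ [20]. It contains #L, and in particular the number of paths between two vertices of a directed acyclic graph.

**Theorem 4.** *Let $f:\{0,1\}^q\to\mathbb N$ be computed from its input bits and the constants $0,1$ by a circuit of size $s$ and depth $d$, with sums of any fan-in and products of fan-in two. For all $K>0$ and $\epsilon\in(0,1)$, there is a monotone semi-unbounded Boolean circuit of size $\mathrm{poly}(s,2^d,1/\epsilon)$ and depth $O(d+\log(s/\epsilon))$ that accepts every $u$ with $f(u)\ge(1+\epsilon)K$ and rejects every $u$ with $f(u)\le K$.*

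*Proof.* **From the circuit to a model.** Size counts gates and wires. We may assume that the circuit has a gate for the constant 1 and, by subdividing wires, that no sum has a repeated argument. Associate with each gate $g$ a set $P_g$ of pairs of gates:

- $\{(g',g'')\}$ if $g=g'\times g''$;
- $\{(g',1):g'\text{ is an argument of }g\}$ if $g$ is a sum;
- $\{(g,1)\}$ if $g$ is an input or a constant.

Take a complete binary tree of depth $d$. Each node carries $O(\log s)$ variables that name a gate, and the root's name is fixed to be the output gate. At an internal node named $g$, a 0/1 factor requires the pair of names of its children to lie in $P_g$. At a leaf named $g$, the factor is the value of $g$ if $g$ is an input or a constant, and 0 otherwise. Invalid names get weight 0.

By induction, a subtree of height $j$ named $g$ has partition function $g(u)$ whenever $g$ has depth at most $j$. Hence $Z=f(u)$. Let the bag of each node hold its own name and those of its children. This decomposition is binary, with depth $d$ and width $O(\log s)$. Apply TWINS to it without balancing, with accuracy $\epsilon/24$. Then $2^m=\mathrm{poly}(s,2^d,1/\epsilon)$.

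**From the query to a Boolean circuit.** Fix the hash functions. Every finite partial sum of (3) is a multiple of $2^{-m-d}$ of magnitude at most $L(m+1)$, so there are polynomially many possible values.

For each copy $v$, inherited pair $(\beta,i)$ and possible value $\phi$, create a gate stating that some assignment in the subtree of $v$ contributes exactly $\phi$ to (3). At a leaf, this gate is a constant or an input bit. At an internal copy it is an OR of ANDs of four gates, one for each child copy. The OR ranges over the permitted local choices and over the four child contributions that give total $\phi$.

A final OR over the values at the root tests whether $M>\ln K$. This circuit is monotone and semi-unbounded, with polynomial size and depth $O(d)$.

**Fixing the randomness.** If $f(u)=0$, the circuit rejects. Otherwise, by Theorem 1, its acceptance probability is within $\epsilon/24$ of $1-e^{-f(u)/K}$. Since $e^{-1}-e^{-1-\epsilon}\ge\epsilon/6$, the acceptance probabilities in the two cases of the theorem are separated by at least $\epsilon/12$.

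Take $O(s/\epsilon^2)$ independent copies of the circuit, and compare the accepting fraction with the middle of this gap. A sorting network [21] does so monotonically, in depth $O(\log(s/\epsilon))$. By Hoeffding's inequality and a union bound over the at most $2^s$ inputs, some choice of hash functions is correct on all of them. $\square$

Let PostBPL be the class of languages decided with bounded error, in logarithmic space and polynomial time, by probabilistic machines with post-selection [23].

**Corollary 5.** *For every $f\in$ #SAC¹ and every constant $C>0$, there are SAC¹ circuits that approximate $f$ within a factor $1+q^{-C}$ on all inputs of length $q$. Moreover, PostBPL $\subseteq$ SAC¹.*

*Proof.* Treat the negated input bits as additional inputs, and let $\epsilon=q^{-C}/2$. Since $f\le2^{\mathrm{poly}(q)}$, polynomially many thresholds $K_j=(1+\epsilon)^j$, $j\ge-1$, suffice to exceed every value of $f$. Apply Theorem 4 to each threshold, and let $j$ be the first index whose circuit rejects.

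If $j=-1$, then $f<1$, so $f=0$. Otherwise $K_{j-1}<f<K_{j+1}$, and we output $K_j$. Selecting $j$ is possible in SAC¹, because the class is closed under complementation [22].

For a PostBPL machine, the probabilities of accepting and of rejecting are #L functions divided by a common power of two. Their ratio is bounded away from 1, so comparing their approximations decides the language. $\square$

No smaller class can replace SAC¹ in the first statement. Any multiplicative approximation decides whether $f>0$, and every SAC¹ language has this form.

Cheng, Huang and Wu [9] obtain logspace-uniform AC¹ circuits with inverse quasi-polynomial error. Their result is stronger in uniformity and in precision. Corollary 5 lowers the circuit class to that of the decision problem, as Stockmeyer's randomized reduction does for #P and NP.

## 5 Conclusions

We gave a reduction from sampling and approximate counting to search that preserves treewidth, up to a constant factor and a logarithmic term. A sample costs one MAP query, with at most $n^\eta$ copies of each factor. No model-independent projection achieves comparable width on chains. At logarithmic width, the reduction shows that approximating #SAC¹ functions has the same non-uniform complexity as deciding whether they are zero.

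Two questions remain open. The first is whether the hash functions in Theorem 4 can be chosen deterministically in logarithmic space. The second is whether pathwidth can be preserved as well. TWINS turns a chain into a branching structure, and a reduction that avoided this would suggest a way to approximate #L in non-uniform NL.

## A Appendix: Proofs

*Proof of Lemma 2.* The doubled tree has at most $2^DL$ nodes. Give copy $v$ the bag consisting of the variables of $\beta^v$, $i^v$ and $y^v$. This bag has at most $2b$ variables and contains the scope of the term of $v$ in (3). Each variable is created at one copy and reaches other copies only by inheritance, so its bags are connected.

It remains to encode the noise terms. With its coefficients hard-wired, $h$ can be evaluated by Horner's rule in $\mathrm{poly}(m)$ steps and $O(m)$ bits of memory.

The same bounds hold for $\gamma$. For a midpoint $s=(u+\frac12)2^{-m}$, both $s$ and $-\ln s$ lie in $[2^{-m-1},m+1]$. It therefore suffices to compute two logarithms to $O(m)$ bits and round the result. For each logarithm, scale the argument into $[\frac12,1]$ by a power of two, and sum $O(m)$ terms of the Taylor series in $O(m)$-bit arithmetic.

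Write this computation as a Boolean straight-line program with $O(m)$ live bits. Introduce one variable per step, determined by a hard constraint of arity at most three. Unary factors on the output bits add the value $2^{-d(v)}\gamma$ to the objective. Attach to the bag of $v$ a path of bags, one per step, each containing the bag of $v$ and the bits that are live at that step. The resulting decomposition has width $O(m)=O(b)$. $\square$

The proof of Lemma 3 uses the following form of a result of Even et al. [17].

**Lemma 6.** *Let $E_1,E_2,\dots$ be finitely many $k$-wise independent events with probabilities $p_j$. Then the probability that none occurs is within $4e^{-k/6}$ of $\prod_j(1-p_j)$.*

*Proof.* Suppose first that $\sum_jp_j\le k/6$. By the Bonferroni inequalities, both quantities lie between the inclusion–exclusion sums truncated at orders $k-1$ and $k$. These two sums differ by at most $(k/6)^k/k!\le(e/6)^k\le e^{-k/6}$.

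Otherwise, choose a subfamily whose probabilities sum to a value in $(k/6-1,k/6]$. Applying the first case to it shows that both quantities lie in $[0,\,e^{1-k/6}+e^{-k/6}]$. $\square$

*Proof of Lemma 3.* Normalize so that $S=1$, and discard the choices with $a(y)=0$. There are at most $2^b$ choices, and $2^b\ge N$.

**Step 1: ideal noise.** Let $U_y$ be independent and uniform on $(0,1)$. Let $X^*=\max_ya(y)e^{G(U_y)}$, with maximizer $y^*$. The variables $-\ln U_y/a(y)$ are independent exponentials with rates $a(y)$. Hence $y^*$ has law $a$, $1/X^*$ is a standard exponential, and the two are independent. In particular,

$$\mathbb E\sqrt{X^*}=\Gamma(1/2)=\sqrt\pi,\qquad \mathbb P[X^*>u]\le1/u .$$

For $g\ge0$, the probability that $y$ beats every other choice by a factor greater than $e^g$ is

$$\frac{a(y)}{a(y)+e^g(1-a(y))}\ge e^{-g}a(y).$$

So the winner has such a margin with probability at least $1-g$.

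**Step 2: rounding.** Put $u_y=\lfloor2^mU_y\rfloor$ and $\omega=2^{-2b}$. Except with probability $2^{b+1}\omega\le2/N$, every $U_y$ lies in $(\omega,1-\omega)$. The corresponding midpoints then lie there too, because $\omega$ is a multiple of $2^{-m}$. On this interval $|G'(s)|\le1/(s(1-s))\le2/\omega$, so

$$|\gamma(u_y)-G(U_y)|\le2^{-m}+2^{-m}/\omega\le2/N .$$

Take $g=4/N$ in Step 1. Except with probability $6/N$, the rounded problem has the unique maximizer $y^*$, and the logarithm of its maximum is within $2/N$ of $\ln X^*$.

**Step 3: limited independence.** Fix $i\ne j$. Record $(y_i,h(i,y_i),y_j,h(j,y_j))$, or a single failure symbol if either maximizer is tied. A record other than failure determines $X_i$ and $X_j$, and there are at most $2^{2(b+m)}=2^{8b}$ such records.

The event that a given such record occurs is a conjunction of conditions on individual values of $h$ at distinct points. The two winners have prescribed hash values, and every other choice scores strictly below its winner. By Lemma 6, the law of the record is within total variation distance $2^{8b}\cdot4e^{-10b}\le1/N$ of its law under full independence.

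Together with Step 2, this couples $(y_i,X_i)$ and $(y_j,X_j)$ with two independent ideal pairs such that, except with probability $13/N$,

$$y_l=y_l^*\quad\text{and}\quad|\ln X_l-\ln X_l^*|\le2/N\qquad(l=i,j). \tag{9}$$

This proves (b) for $I=1$. It also proves (c), since the density of $\ln X^*$ is at most $1/e$ and $14/N\le\delta$.

**Step 4: square roots.** For a uniformly random midpoint $s$, we have $e^{\gamma}\le2/(1-s)$, and $\mathbb P[1-s<v]\le2v$ for all $v>0$. A union bound over $y$ gives $\mathbb P[X_i>u]\le4/u$.

Put $\lambda=N^{1/4}$, $V_i=\sqrt{X_i}$ and $\hat V_i=\min(V_i,\lambda)$, and use stars for the ideal versions. Integrating the tails gives

$$\mathbb E[V_i-\hat V_i]\le4/\lambda,\qquad \mathbb E[V^*-\hat V^*]\le1/\lambda .$$

When (9) holds, $|\hat V_l-\hat V_l^*|\le\lambda/N$. Therefore, for $i\neq j$,

$$|\mathbb E\hat V_i-\mathbb E\hat V^*|\le14\lambda/N,\qquad |\mathbb E\hat V_i\hat V_j-(\mathbb E\hat V^*)^2|\le15\lambda^2/N .$$

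It follows that $\mathrm{Cov}(\hat V_i,\hat V_j)\le43\lambda^2/N$, so the average of the $\hat V_i$ has variance at most $44\lambda^2/N$. Hence

$$\sqrt\pi\;\mathbb E|R-1|\le\frac4\lambda+\frac{7\lambda}{\sqrt N}+\frac{14\lambda}N+\frac1\lambda\le26N^{-1/4},$$

which proves (a).

**Step 5: the weighted index.** For a set $J$ of local choices, let

$$R_J=\frac{1}{N\sqrt\pi}\sum_iV_i\,\mathbf 1[y_i\in J].$$

By (9), the tail bounds, and the independence of $y^*$ and $X^*$,

$$\sqrt\pi\,|\mathbb ER_J-a(J)|\le4/\lambda+14\lambda/N\le18N^{-1/4}.$$

Moreover $\mathbb P[y_I\in J\mid h]=R_J/R$. Since $R_J\le R$, we have $|R_J/R-R_J|\le|1-R|$. Thus

$$|\mathbb P[y_I\in J]-a(J)|\le44N^{-1/4}/\sqrt\pi\le\delta .$$

Since $a$ gives no mass to $\perp$, this bounds the total variation distance and proves (b). $\square$

*Proof of Corollary 2.* (a) The distribution function $\exp(-Ze^{-s})$ has median $\ln Z-\ln\ln2$. Within distance 1 of the median, its derivative is at least an absolute constant $c>0$. Run TWINS independently $O(\epsilon^{-2}\log(2/\zeta))$ times with accuracy $c\epsilon/2$. By part 4 of Theorem 1 and Hoeffding's inequality, the median of the values $M$ is within $\epsilon$ of $\ln Z-\ln\ln2$ with probability at least $1-\zeta$.

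(b) The input factors are clauses, so only the noise contributes to a finite value of $\Phi$. Every finite partial sum of (3) is a multiple of $2^{-m-D}$ of magnitude at most $L(m+1)$, and so has $O(b)$ bits.

Give each copy a register for the sum over its subtree, and extend its straight-line program to add the registers of its $O(1)$ children. Each bag gains $O(1)$ registers, so the width remains $O(b)$. A comparison at the root expresses $\Phi\ge\phi$, and all constraints can be written as clauses. Binary search on $\phi$ finds an optimal solution in $O(b)$ calls. $\square$

*Proof of Theorem 3.* We start with the standard connection between encodings and rectangle covers (see [18]). Consider an encoding of $H$ with a decomposition of width $W$. Attach a new leaf with bag $\{x_i\}$ for each $i$, and duplicate bags until every degree is at most three. Some edge splits these $n$ leaves into parts $V_1,V_2$, each of size at least $n/3$.

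Once we fix the at most $W+1$ variables shared across this edge, the two sides are independent. So $H$ is a union of at most $2^{W+1}$ non-empty rectangles $P_j\times Q_j$, with $P_j\subseteq\{0,1\}^{V_1}$ and $Q_j\subseteq\{0,1\}^{V_2}$.

**Parity constraints.** A fixed set of at least $n/3$ columns of the random constraint matrix has rank below $0.3n$ with probability $2^{-\Omega(n^2)}$. So with probability $1-o(1)$, every such set has rank at least $0.3n$, and the matrix has full row rank.

In a rectangle contained in $H$, all points of $P_j$ have the same partial syndrome, and likewise for $Q_j$. Each rectangle therefore has at most $2^{0.4n}$ points. Since $|H|\ge2^{n/2}$, we get $W+1\ge n/10$.

**General projections.** Let $\mu=|H|/2^n$, and let $\mathcal S$ consist of $q=\lfloor2^{n/2}/K\rfloor$ independent uniform points. If $\mu\ge3/q$, then $\mathcal S$ meets $H$ with probability at least $1-e^{-3}$. Accuracy thus forces $\mathbb P[\mu\ge3/q]\le0.36$. Outside this event, $\mu2^{n/2}\le6K$.

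Fix an $H$ that satisfies $\mu2^{n/2}\le6K$ and has an encoding of width at most $W$. Now let $\mathcal S$ be a random subcube. Its free coordinates form a uniformly random set of size $n/2$, and its other coordinates get uniform values. Let $\xi$ be the number of free coordinates in $V_1$. This variable is hypergeometric, and by Stirling's formula it takes each value with probability $O(n^{-1/2})$.

Let $\mu_j$ and $\mu'_j$ be the densities of $P_j$ and $Q_j$, so that $\mu_j\mu'_j\le\mu$. Put $\Lambda=W+1+\log n$, and call $j$ *matched* if $|\xi+\log\mu_j|\le\Lambda$.

Condition on the free coordinates. If $j$ is unmatched, then either $\mu_j2^{\xi}<2^{-\Lambda}$ or $\mu'_j2^{n/2-\xi}<6K2^{-\Lambda}$. These are the expected sizes of the intersections of $P_j$ and $Q_j$ with the two projections of $\mathcal S$. So $\mathcal S$ meets an unmatched rectangle with probability at most $2^{W+1}\cdot6K2^{-\Lambda}=6K/n$.

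For the matched rectangles, fix a partition of $H$ into sets $H_j\subseteq P_j\times Q_j$. Given the free coordinates, each point lies in $\mathcal S$ with probability $2^{-n/2}$. The probability that $\mathcal S$ meets some $H_j$ with $j$ matched is therefore at most

$$\sum_j\mathbb P[j\text{ matched}]\cdot|H_j|\,2^{-n/2}=O(K\Lambda/\sqrt n).$$

Take $W=c\sqrt n/K$ with a sufficiently small absolute constant $c>0$. For large $n$, the two bounds sum to at most $0.05$. On the other hand $|\mathcal S|=2^{n/2}$, so $\mathcal S$ meets the random set $H$ with probability at least $2/3$. Hence

$$\mathbb P[H\text{ has no encoding of width at most }W]\ge\tfrac23-0.36-0.05>\tfrac14. \qquad\square$$
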